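\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tM}{\tilde{\mathcal{M}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hQ}{\hat{Q}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Budget Additivity in Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction market is budget additive if two successive optimal trades, made under a common belief, form an optimal trade for the pooled budget. Devanur, Dud\'ik, Huang and Pennock showed that a cost-function market has this property when it satisfies their acute angles condition. We give a short, self-contained proof of their theorem in its full generality. We view an optimal price as a Bregman projection onto a copy of the outcome polytope shrunk toward the belief. One extremal argument then shows that this projection stays on a face as the polytope shrinks, and additivity follows. The proof also removes the assumption of an arbitrage-free initial state, which was added to the theorem after its publication.
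\end{abstract}

\section{INTRODUCTION}

In a prediction market, people buy and sell securities tied to an uncertain event, such as the result of an election, and the prices serve as a forecast. The counterparty is often an automated market maker that quotes prices from a convex cost function \cite{ACV11,Hanson07}. A trader with unlimited funds moves the prices all the way to her belief. A trader who can afford to lose only \$100 may have to stop earlier, and she need not even move the prices straight toward her belief \cite{FS12}.

Suppose that a second trader, with the same belief and another \$100, continues where the first one stopped. Do the two achieve what one trader with \$200 would? Devanur, Dud\'ik, Huang and Pennock \cite{DDHP15} call a market \emph{budget additive} if the answer is always yes, and they show that some markets are not. Their main result \cite[Theorem 5.2]{DDHP15} is that a geometric condition, \emph{acute angles}, guarantees budget additivity. They verify the condition for several markets, including independent questions priced by logarithmic market scoring rules.

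This paper gives a simpler proof of that result, stated below as Theorem~\ref{thm:main}. We allow the same cost functions, beliefs and budgets. In particular, the cost need not be strictly convex or twice differentiable. We use no result of \cite{DDHP15}, only textbook convex analysis.

\textbf{Proof overview and techniques.}
The only earlier proof we know is the original one \cite[Appendix H]{DDHP15}. It builds a path from the initial price to the belief out of curves called Bregman perpendiculars, and proves additivity along this path. It must then show that the path accounts for every budget. This is the hard step, because one price can be optimal for a whole interval of budgets. It takes a continuity theorem for perpendiculars, compactness of sets of states modulo a subspace, one-sided continuity of the endpoints of the budget intervals, and a duality proof that optimal prices are unique.

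We avoid all of these steps, and the construction of the path, by changing the parameter. Let $\mu$ be the belief and $\M$ the convex hull of the outcomes. Every optimal price has the form $t\mu+(1-t)y$, where $y\in\M$ is a point at which the trader loses her whole budget (unless $t=1$). We work with the weight $t$ in place of the budget. The price is then the Bregman projection of the starting state onto the polytope $t\mu+(1-t)\M$, so $y$ minimizes a strictly convex function over the fixed compact set $\M$. We show that the second trader's weight is at least the first trader's, and that under acute angles $y$ cannot leave a face of $\M$ as the weight grows. Hence the second trader's point $y$ exhausts both budgets, which certifies that the combined trade is optimal. We never have to ask which budgets produce a given price.

\textbf{Other related work.}
Three ideas come from \cite{DDHP15}: optimal prices mix the belief with tight outcomes, successive moves along perpendiculars add up inside a witness cone, and budgets add at a constraint that is tight for both trades. Lemma~\ref{lem:cert} is a variant of their KKT lemma. Its first half is the multiplier rule of John \cite{John48}. Its second half is the argument of Hodges and Lehmann \cite{HL52} for restricted Bayes procedures, and our shrunken polytopes correspond to the $\varepsilon$-contamination classes of robust Bayesian statistics \cite{BB86}. Dud\'ik, Frongillo and Vaughan \cite{DFV14} relate Bregman projections to a trader's guaranteed profit. Monotone active sets are familiar from parametric linear complementarity \cite{PC85}. Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{GNR24} prove an analogue of Lemma~\ref{lem:face} for quadratically regularized linear programs, and they too examine the last parameter at which the solution lies on a face. Their argument is Euclidean and relies on a piecewise affine solution curve.

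\section{PRELIMINARIES}

\textbf{Markets and budgets.}
We follow the model of \cite{DDHP15}. The outcomes form a finite set $\Omega\subseteq\R^n$, and $\M=\conv\Omega$. The cost function $C:\R^n\to\R$ is convex and differentiable, and the price at a state $q\in\R^n$ is $p(q)=\nabla C(q)$. Under a belief $\nu$, a trade from $q$ to $q'$ has utility
\[
  U(q',\nu;q)=(q'-q)\cdot\nu-C(q')+C(q).
\]
This is affine in $\nu$. It is concave in $q'$, with gradient $\nu-p(q')$. The utilities of consecutive trades add up to the utility of the combined trade.

Given the trader's belief $\mu\in\M$ and a budget $B\ge0$, the trade is \emph{feasible} if $U(q',\omega;q)\ge-B$ for all $\omega\in\Omega$. It is \emph{optimal}, written $q'\in\hQ(B;q)$, if it maximizes $U(\cdot,\mu;q)$ among feasible trades.

\textbf{Faces.}
A \emph{face} $G$ of $\M$ is the set of minimizers over $\M$ of a linear function, possibly the zero function. (In \cite{DDHP15} this face is represented by $G\cap\Omega$.) Its \emph{witness cone} is
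\[
  \K(G)=\{u\in\R^n:\ u\cdot(m-z)\ge0\text{ for all }z\in G,\ m\in\M\}.
\]
The cone is closed under addition, and $m\mapsto u\cdot m$ is constant on $\aff G$ for each $u\in\K(G)$. Every $z\in\M$ lies in the relative interior $\ri G$ of exactly one face $G$, and $G$ is contained in every face that contains $z$. In particular, if this $z$ minimizes $u\cdot m$ over $m\in\M$, then $u\in\K(G)$.

\textbf{Bregman divergence.}
Let $C^*$ be the convex conjugate of $C$, and let
\[
  D(q,\nu)=C(q)+C^*(\nu)-q\cdot\nu .
\]
For $\nu\in\dom C^*$ we have $U(q',\nu;q)=D(q,\nu)-D(q',\nu)$. A \emph{projection} of $q$ onto a set $N$ is a minimizer of the convex function $D(q,\cdot)$ over $N$. We use three standard facts from Rockafellar \cite{Rock70}.
\begin{itemize}
\item[(F1)] $D(q,\nu)\ge0$, with equality if and only if $\nu=p(q)$. The subdifferential of $D(q,\cdot)$ at $\nu$ is $\{u:p(q+u)=\nu\}$ (Theorem 23.5).
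\item[(F2)] $D(q,\cdot)$ is continuous and strictly convex on $\ri\dom C^*$ (Theorems 10.1, 23.4 and 26.3).
\item[(F3)] If $N\subseteq\ri\dom C^*$ is convex, then $\nu\in N$ is a projection of $q$ onto $N$ if and only if some subgradient $u$ of $D(q,\cdot)$ at $\nu$ satisfies $u\cdot(\nu'-\nu)\ge0$ for all $\nu'\in N$ (Theorem 27.4).
\end{itemize}

\textbf{Standing assumptions.}
As in \cite{DDHP15}, we assume $\M\subseteq\dom C^*$ and $\ri\M\subseteq\ri\dom C^*$. We put $\tM=\M$ if $\M\subseteq\ri\dom C^*$, and $\tM=\ri\M$ otherwise. Thus $\tM\subseteq\ri\dom C^*$. Fix a belief $\mu\in\tM$, and define the map that shrinks space toward it:
\[
  h_t(x)=t\mu+(1-t)x .
\]
A segment from a point of $\ri\M$ to a point $x\in\M$ lies in $\ri\M$, except possibly for $x$. Therefore
\begin{equation}\label{eq:inside}
  h_t(\M)\subseteq\tM\qquad\text{for all }t\in(0,1].
\end{equation}

\section{CERTIFYING OPTIMAL TRADES}

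Throughout this section we consider one trade, from $q$ to $q'$ with budget $B\ge0$. Its \emph{wealth} is the affine function
\[
  W(\nu)=B+U(q',\nu;q).
\]
The trade is feasible exactly when $W\ge0$ on $\M$.

\begin{definition}
A \emph{certificate} for a feasible trade is a pair $(t,y)\in[0,1]\times\M$ such that $p(q')=h_t(y)$ and $(1-t)W(y)=0$. We call $t$ its \emph{weight}.
\end{definition}

Since $W$ is affine, a certificate gives $W(p(q'))=tW(\mu)$.

\begin{lemma}[Certificates]\label{lem:cert}
Every optimal trade has a certificate. Conversely, a feasible trade with a certificate of positive weight is optimal.
\end{lemma}

\begin{proof}
Let the trade be optimal, and let $X=\{\omega\in\Omega:W(\omega)=0\}$. Suppose that $p(q')\notin\conv(X\cup\{\mu\})$. By separation, some $u$ satisfies $u\cdot(\nu-p(q'))>0$ for all $\nu\in X\cup\{\mu\}$. A small step from $q'$ in the direction $u$ then increases $U(\cdot,\nu;q)$ for all these $\nu$ and leaves the other constraints slack. This contradicts optimality. So $p(q')=h_t(y)$ for some $t\in[0,1]$ and $y\in\M$ with either $t=1$ or $y\in\conv X$, and $(t,y)$ is a certificate.

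Conversely, let $(t,y)$ be a certificate with $t>0$. Let $\bar W$ be the wealth of any feasible trade from $q$ with budget $B$. Then
\[
  t\bar W(\mu)\le\bar W(p(q'))\le W(p(q'))=tW(\mu).
\]
The first inequality holds because $\bar W(y)\ge0$. The second holds because $q'$ maximizes the concave function $U(\cdot,p(q');q)$, whose gradient vanishes there. Dividing by $t$ shows that $q'$ is optimal.
\end{proof}

\begin{lemma}[Weights do not decrease]\label{lem:weight}
Let $(t,y)$ be a certificate for a feasible trade, and suppose that $p(q)\in\tM$. Then $p(q')\in\tM$. If moreover $B>0$, then $t>0$, and $t\ge s$ whenever $p(q)=h_s(x)$ with $(s,x)\in[0,1]\times\M$.
\end{lemma}

\begin{proof}
Take any such $(s,x)$; one choice is $(0,p(q))$. Since $W\ge0$ on $\M$, (F1) gives
\begin{align*}
  0\le sW(\mu)\le W(p(q))&=B-D(q',p(q))\\
  &\le B\le B+D(q,p(q'))=W(p(q'))=tW(\mu).
\end{align*}
If $B=0$, then $D(q',p(q))=0$, so $p(q')=p(q)\in\tM$. If $B>0$, then $t$ and $W(\mu)$ are both positive. Hence $s\le t$, and $p(q')\in\tM$ by \eqref{eq:inside}.
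\end{proof}

\section{PROJECTIONS AND ACUTE ANGLES}

We next pass from trades to projections. Let $t\in[0,1)$ satisfy $h_t(\M)\subseteq\tM$, and let $y\in\M$. Since $h_t(m)-h_t(y)=(1-t)(m-y)$, facts (F1) and (F3) give the following criterion.
\begin{itemize}
\item[(P)] The point $h_t(y)$ is a projection of $q$ onto $h_t(\M)$ if and only if $h_t(y)=p(q+u)$ for some $u$ such that $y$ minimizes $u\cdot m$ over $m\in\M$.
\end{itemize}

\textbf{Perpendiculars.}
For a face $G$ and any $a\in G$, consider the parallel affine spaces $A_r=\aff G+r(\mu-a)$, $r\in\R$. For $r<1$ we have $A_r=h_r(\aff G)$. When $\mu\notin\aff G$ and $p(q)\in A_r$, the projections of $q$ onto the spaces $A_{r'}$ that lie in $\ri\dom C^*$ form the \emph{$\mu$-perpendicular} to $G$ at $q$, ordered by $r'$. Each of these projections is unique by (F2). With this notion written out, \cite[Definition 5.1]{DDHP15} reads as follows.

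\begin{definition}\label{def:acute}
\emph{Acute angles} hold for a face $G$ if the following is true for all $\mu\in\tM\setminus\aff G$, all $r\le r'$, and all states $q$ with $p(q)\in\tM\cap A_r$. If $\nu'\in\ri\dom C^*$ is a projection of $q$ onto $A_{r'}$, then $\nu'=p(q+v)$ for some $v\in\K(G)$.
\end{definition}

The same conclusion is automatic when $\mu\in\aff G$. In that case $A_{r'}=A_r$ contains $p(q)$, so $\nu'=p(q)$ by (F1), and we can take $v=0$.

The next lemma is the only place where acute angles are used.

\begin{lemma}[Faces persist]\label{lem:face}
Assume that acute angles hold for every face. Let $F$ be a face, let $0\le s\le t<1$, and let $p(q)=h_s(x)\in\tM$ with $x\in F$. If $y\in\M$ and $h_t(y)$ is a projection of $q$ onto $h_t(\M)$, then $y\in F$.
\end{lemma}

\begin{proof}
We may assume $F\ne\M$. Then $x\notin\ri\M$, so $h_s(x)\in\tM$ forces $s>0$ or $\tM=\M$. In either case $h_r(\M)\subseteq\tM$ for all $r\in[s,t]$. By (F2), the function
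\[
  f(r,m)=D(q,h_r(m))
\]
is continuous on $[s,t]\times\M$ and strictly convex in $m$. Hence the set
\[
  Z=\{(r,z)\in[s,t]\times F:\ f(r,z)\le f(r,m)\text{ for all }m\in\M\}
\]
is compact. It contains $(s,x)$, because $f(s,x)=0$. Choose $(r,z)\in Z$ with $r$ as large as possible. If $r=t$, then $y=z\in F$ by strict convexity. So suppose that $r<t$, and let $G\subseteq F$ be the face with $z\in\ri G$.

For $r'\in(r,t]$, let $z'$ minimize $f(r',\cdot)$ over $G$. As $r'\downarrow r$, every cluster point of $z'$ minimizes $f(r,\cdot)$ over $G$, and so equals $z$. We can therefore fix $r'$ with $z'\in\ri G$. A local minimum of a convex function is global, so $\nu'=h_{r'}(z')$ is a projection of $q$ onto $A_{r'}=h_{r'}(\aff G)$.

Since $(r,z)\in Z$ and $z\in\ri G$, criterion (P) provides $u\in\K(G)$ with $p(q+u)=h_r(z)\in\tM\cap A_r$. The function $\nu\mapsto u\cdot\nu$ is constant on $A_{r'}$, so $D(q+u,\cdot)$ and $D(q,\cdot)$ differ there by a constant. Thus $\nu'\in\tM$ is also a projection of $q+u$ onto $A_{r'}$. Definition~\ref{def:acute}, or the remark after it, applied at the state $q+u$, gives $v\in\K(G)$ with
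\[
  \nu'=p(q+u+v).
\]
Now $u+v\in\K(G)$ and $z'\in G$, so (P) shows that $\nu'$ is a projection of $q$ onto $h_{r'}(\M)$. Hence $(r',z')\in Z$, contradicting the choice of $r$.
\end{proof}

\begin{example}[Logarithmic market scoring rule]
Here $\M$ is the probability simplex, and $h_t(\M)$ consists of the distributions with $\nu[i]\ge t\mu[i]$ for all $i$. The projection of $q$ onto this set has coordinates $\max\{t\mu[i],\,c\,p(q)[i]\}$ for a normalizing constant $c\le1$. The lemma says that a price which starts at its floor $s\mu[i]$ stays at the floor as the floor rises.
\end{example}

\section{BUDGET ADDITIVITY}

We can now prove \cite[Theorem 5.2]{DDHP15}. The conclusion below is what it means for the market to be budget additive on $\tM$ \cite[Definition 3.7]{DDHP15}.

\begin{theorem}[Acute angles imply budget additivity]\label{thm:main}
Assume that acute angles hold for every face. Let $\mu\in\tM$, $p(q_0)\in\tM$ and $B,B'\ge0$. If $q\in\hQ(B;q_0)$ and $q'\in\hQ(B';q)$, then $p(q),p(q')\in\tM$ and $q'\in\hQ(B+B';q_0)$.
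\end{theorem}

\textbf{Initial states.}
The full version of \cite{DDHP15} adds the hypothesis $q_0\in\hQ(0;q_0)$, called arbitrage-free initialization, to repair its KKT lemma at budget zero \cite[Appendix C.1]{DDHP15}. We do not need it, so the theorem holds as it was first published. The hypothesis does exclude some cases. Take $\Omega=\{0,1\}$, $C(q)=\frac12\max\{|q|-1,0\}^2$ and $\mu=\frac12$. Then $\tM=[0,1]$, and acute angles hold because $p$ is nondecreasing. The state $q_0=0$ has its price in $\tM$, but the trade to the state $1$ earns $\frac12$ in expectation at no risk.

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Part 1: Setup.}
Let $W$ and $W'$ be the wealths of the two trades. By Lemma~\ref{lem:cert}, the trades have certificates $(s,x)$ and $(t,y)$, respectively. Two applications of Lemma~\ref{lem:weight} give $p(q)\in\tM$ and then $p(q')\in\tM$. The combined trade, from $q_0$ to $q'$ with budget $B+B'$, has wealth $W+W'$. It is therefore feasible.

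If $B'=0$, then $U(q',\mu;q)=W'(\mu)\ge0$. So the combined trade is at least as good as the first trade, which is optimal for the same budget, and we are done. From now on let $B'>0$. Since $p(q)=h_s(x)$, Lemma~\ref{lem:weight} gives $t>0$ and $t\ge s$.

\textbf{Part 2: The second certificate also certifies the combined trade.}
By Lemma~\ref{lem:cert}, it remains to check that $(1-t)\bigl(W(y)+W'(y)\bigr)=0$. This is clear if $t=1$. Otherwise $s\le t<1$, so $W(x)=0$ and $W'(y)=0$.

The affine function $W$ is nonnegative on $\M$ and vanishes at $x$. So $F=\{m\in\M:W(m)=0\}$ is a face containing $x$. Likewise $y$ minimizes $W'$ over $\M$, that is, it minimizes $(q'-q)\cdot m$ over $m\in\M$. By \eqref{eq:inside} and (P) with $u=q'-q$, the price $p(q')=h_t(y)$ is a projection of $q$ onto $h_t(\M)$. Lemma~\ref{lem:face} now gives $y\in F$. Hence $W(y)+W'(y)=0$, as required. \qed

\end{document}
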